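# Beyond the Global Clock: Exponential Sequence Capacity of Asynchronous Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Khina, Mallmann-Trenn and Natale showed that a synchronous asymmetric Hopfield network can store superpolynomially many noise-robust sequences of superpolynomial length. They asked whether anything comparable holds when neurons update one at a time. We answer this affirmatively, with exponents that are optimal up to constant factors.

We construct networks of $n$ binary threshold neurons that recall $\exp(\Omega(n))$ sequences, each of period $\exp(\Omega(n))$, under every fair update schedule, even when a constant fraction of the neurons is faulty in every round. Under random single-neuron updates with flip probability $\frac12-\eta$, both in the cue and at every update, the number and the period of the sequences are $\exp(\Omega(\eta^2n))$. Recall means visiting the stored patterns in order, with an error of at most one percent of their separation.

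## 1 Introduction

A Hopfield network with asymmetric weights can store a sequence as a limit cycle. Kumar et al. (2026) showed that a simple architecture stores many of them. They arrange blocks of neurons in disjoint rings and obtain $\exp(\Omega(n/(\log n)^2))$ limit cycles of period $\exp(\Omega(\sqrt n/\log n))$. Each cycle survives independent flips with probability $\frac12-\Theta(1/\sqrt{\log n})$.

Their construction needs all neurons to update at the same instant, so that every block passes on its value before it is overwritten. The original model of Hopfield (1982) has no such clock. Without one, a network must detect for itself that one pattern is complete before it starts the next. The neurons that do the detecting are as noisy as the rest, and they cannot wait for everyone, since a faulty neuron may never respond. This leads to the problem that Kumar et al. leave open:

> *Can a classical Hopfield network with asynchronous updates store superpolynomially many sequences of superpolynomial length, and retrieve them from noise close to one half?*

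We show that it can, and that both quantities can be exponential.

**Informal Theorem** (Theorems 1–3). *There are networks of $n$ neurons that recall $\exp(\Omega(n))$ sequences of period $\exp(\Omega(n))$ forever, under every fair schedule and with $\Omega(n)$ faulty neurons per round. For random updates with flip probability $\frac12-\eta$, there are networks that recall $\exp(\Omega(\eta^2n))$ sequences of period $\exp(\Omega(\eta^2n))$, for $\exp(\Omega(\eta^2n))$ full periods, despite $\Omega(\eta n)$ adversarial neurons. The exponents for number and period, and the adversarial budgets, are optimal up to constant factors.*

The contributions are the following.

- **Classical asynchronous model.** We use binary neurons, pairwise weights and the sign rule, with no self-connections, biases or delays. The schedule may be chosen by an adversary who sees the state.
- **Optimal capacity and period length.** At the noise level of Kumar et al., both the number and the period become $\exp(\Omega(n/\log n))$. The result covers flip probabilities up to $\frac12-\omega(n^{-1/2})$.
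- **Persistent faults.** Noise may act at every update. Adversarial neurons may lie anywhere, with no limit per block.

## 2 Related Work

The closest work is Kumar et al. (2026). We take from it the question, the use of majority blocks, and the idea of a weak limit cycle, which is followed up to a bounded error. Exponentially long synchronous orbits were constructed by Muscinelli et al. (2017) for Hopfield networks and by Enciso and Just (2007) for cooperative Boolean networks. The latter use a small controller acting on a long tape, as our counter does. Neither orbit is designed to withstand a constant rate of noise. For fixed points, robust storage of very many patterns is due to Hillar and Tran (2018) and Chaudhuri and Fiete (2017).

Classical models of asynchronous sequence recall use slow synapses (Sompolinsky and Kanter, 1986; Kleinfeld, 1986) or noise-driven transitions (Buhmann and Schulten, 1987). Gökmen et al. (2026) study asynchronous limit cycles by dynamical mean-field theory. Orponen (1997) simulates threshold networks under an arbitrary update order, which yields long sequences in the absence of faults. Gács (2001) constructs asynchronous cellular automata that compute reliably under sufficiently weak random noise.

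Several of our ingredients are classical. Memories that repair themselves with low-density codes go back to Taylor (1968) and Kuznetsov (1973). Adversarial faults in general circuits are studied by Anshu et al. (2026); we need only a counter, but it must be a single fixed map of linear size. Our code is a quasi-cyclic expander code of the kind constructed by Panteleev and Kalachev (2022), decoded as in Sipser and Spielman (1996) and Zémor (2001). Two-wire signalling with completion detection comes from asynchronous circuit design in the tradition of Muller and Bartky (1959), and the use of all implicants comes from hazard-free logic (Huffman, 1957). Our main new step is a handshake made of threshold neurons that remains correct when every signal is only approximately complete.

## 3 Setup: Asynchronous Hopfield Networks

A network has state $x(t)\in\{-1,+1\}^n$ and real weights $w_{ij}$ with $w_{ii}=0$. The *prescribed value* of neuron $i$ at time $t$ is the sign of its field $\sum_jw_{ij}x_j(t)$. Ties may be resolved by any fixed convention. Step $t$ leads from $x(t)$ to $x(t+1)$.

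**Definition 1 (Fair execution).** An execution is *$\delta$-fair* if its steps can be divided into consecutive finite *rounds* with the following property. In each round, at most $\delta n$ neurons are *faulty* and behave arbitrarily. Every other neuron is updated at least once in the round. It takes its prescribed value when updated and keeps its state otherwise.

Rounds may be arbitrarily long, and any set of neurons may be updated in one step. The definition therefore covers synchronous, sequential and adversarial schedules. A neuron with adversarially rewired inputs is a special case of a faulty neuron.

**Definition 2 (Noisy execution).** A *$(p,p',B)$-noisy execution* from a cue $x\in\{-1,+1\}^n$ starts by flipping each neuron of $x$ independently with probability $p$. An adversary then selects at most $B$ neurons and controls them from time $0$ on. It knows the cue and the past, but not future random choices. At each step a uniformly random neuron is chosen. Unless it is controlled, it takes its prescribed value with probability $1-p'$ and the opposite value otherwise.

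The exact path of an asynchronous network depends on the schedule. We therefore store sequences of well-separated patterns and require the path to visit them in order.

**Definition 3 (Repertoire and recall).** Fix a collection $V$ of disjoint *visible blocks* of neurons. Let $X(t)\subseteq V$ be the set of blocks with a strict majority of $+1$ at time $t$.

A *repertoire of radius $\rho>0$* is a family of *patterns* $\xi\subseteq V$, together with a permutation $\Pi$ of the family whose cycles have length at least three, such that
$$|\xi'\setminus(\xi\cup\Pi\xi)|\ge100\rho\qquad\text{for all patterns }\xi'\notin\{\xi,\Pi\xi\}.$$
The cycles of $\Pi$ are the *stored sequences*, and their lengths are the *periods*.

An execution *recalls* the sequence $\xi_q=\Pi^q\xi_0$ if there are times $0=t_0<t_1<\cdots$ such that:

1. $|X(t_q)\,\triangle\,\xi_q|\le\rho$ for every $q$.
2. For $t_q\le t\le t_{q+1}$, we have $|X(t)\setminus(\xi_q\cup\xi_{q+1})|\le\rho$, and at least one of $\xi_q,\xi_{q+1}$ has at most $\rho$ blocks outside $X(t)$.

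Distinct patterns differ in at least $100\rho$ blocks. Recall thus preserves both the sequence and the position in it.

## 4 Analytical Tools

A network that does not wait for every neuron leaves a constant fraction of its data unfinished at each transition. We need a counter that tolerates this. Call a map on bit strings *$D$-local* if each output bit reads at most $D$ input bits.

### 4.1 Expander Codes with a Shift

**Lemma 1.** *Let $\alpha_0=1/20000$ and fix $\varepsilon_0\in(0,1)$. For large $k$ and $\ell=2^k$, there is a linear code $C\subseteq\mathbb F_2^M$, where $M=\Theta(k\ell)$ is a multiple of $\ell$, with the following properties.*

1. *There is a matrix $y$ with at most two nonzero entries per row and column such that $yC\subseteq C$ and $y^\ell=0$. There is a linear map $G:\mathbb F_2^k\to C$ such that $y^{\ell-1}G$ is injective.*
2. *There is an $O(1)$-local map $\mathrm{Dec}$ such that every $S\subseteq[M]$ with $|S|\le\alpha_0M$ has a set $T$ with $|T|\le\varepsilon_0|S|$ and this property: if $x$ agrees with a codeword outside $S$, then $\mathrm{Dec}(x)$ agrees with that codeword outside $T$.*
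3. *Nonzero codewords have weight greater than $\alpha_0M$.*

Codes with these parameters are due to Panteleev and Kalachev (2022). Appendix A gives a short proof of the form we need.

### 4.2 A Self-Correcting Counter

**Lemma 2.** *There is an absolute constant $\alpha\in(0,1)$ such that, for every $\varepsilon\in(0,1)$, there is a constant $D$ for which the following exist for all large $k$.*

1. *A set $Z\subseteq\{0,1\}^L$ with $L=\Theta(k2^k)$ and minimum distance at least $\alpha L$.*
2. *A permutation $\pi$ of $Z$ with $2^{\Omega(L)}$ cycles, all of length $2^{\Omega(L)}$.*
3. *A $D$-local map $\Phi:\{0,1\}^L\to\{0,1\}^L$, in which each input is read by at most $D$ outputs, with this property. For every $z\in Z$ and $S\subseteq[L]$ with $|S|\le\alpha L$, there is a set $T(z,S)$ of size at most $\varepsilon L$ such that*
$$x=z\text{ outside }S\quad\Longrightarrow\quad\Phi(x)=\pi(z)\text{ outside }T(z,S).$$

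The proof, in Appendix B, treats the codeword $\sum_iy^iG(u_i)$ as a memory whose cells $u_i$ hold $k$ bits each. A single cell is short enough to be processed in a Hadamard code.

## 5 Exponential Capacity Under Every Fair Schedule

Fix
$$\theta=10^{-8}\alpha,\qquad\varepsilon=\theta/4,\qquad\kappa=\frac{\theta}{40(3^D+2)},$$
where $D,L,Z,\pi,\Phi$ are given by Lemma 2 for this $\varepsilon$.

Call the indices $i\in[L]$ *sites*. A *certificate* for $(i,s)$, with $s\in\{0,1\}$, is a partial assignment to the inputs of $\Phi_i$ that forces $\Phi_i=s$. Each site has between $1$ and $3^D$ certificates in total.

**Definition 4 (Three-stage ring).** Each stage $j\in\mathbb Z_3$ has the following *units*:

- a set $V_j$ of *value units* $(j,i,s)$, for $i\in[L]$ and $s\in\{0,1\}$;
- a set $A_j$ with one *certificate unit* $w$ per certificate, whose literals form a subset $\mathrm{lit}(w)\subseteq V_{j-1}$;
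- two *control units*, $F_j$ ("full") and $E_j$ ("empty").

A unit $u$ has an activity $b_u\in[0,1]$. Write $f_j,e_j$ for the activities of $F_j,E_j$, and set
$$v_j=\frac1L\sum_{u\in V_j}b_u,\qquad a_j=\frac1L\sum_{w\in A_j}b_w.$$
For $u=(j,i,s)$, let $\iota_u$ be the total activity of the units of $A_j$ that certify $(i,s)$. The *drives* of the units are
$$\begin{aligned}
h_w&=\tfrac12-(1-e_{j+1})-\textstyle\sum_{u\in\mathrm{lit}(w)}(1-b_u), && w\in A_j,\\
h_u&=\iota_u+b_u-f_{j+1}-\tfrac12, && u\in V_j,\\
h_{F_j}&=2\theta+\tfrac12f_j-\varphi_j, && \varphi_j=1-v_j+f_{j+1},\\
h_{E_j}&=2\theta+\tfrac12e_j-\psi_j, && \psi_j=v_j+a_j+e_{j+1}.
\end{aligned}$$

Suppose that stage 1 holds a word $z$ and that stage 0 has just been emptied. Then $E_0$ lets stage 2 compute $\pi(z)$. When stage 2 is almost full, $F_2$ erases stage 1. When stage 1 is almost empty, $E_1$ starts the next transition.

**Definition 5 (The network $\mathcal H(k,d)$).** Replace each value or certificate unit by a *small block* of $d$ neurons, and each control unit by a *large block* of $Ld$ neurons. Add one more large block $\star$. Write each drive as
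$$h_u=J_{u\star}+\sum_{v\ne\star}J_{uv}(2b_v-1),$$
and put $J_{\star\star}=1$ and $J_{\star v}=0$ for $v\ne\star$. The weight from a neuron of block $v$ to a different neuron of block $u$ is $J_{uv}/|v|$.

The network has $n=\Theta(Ld)$ neurons. Also $\sum_v|J_{uv}|\le J$ for a constant $J\ge1$ independent of $k$ and $d$.

The visible blocks are $V=V_0\cup V_1\cup V_2$. The patterns and their order are
$$V_j[z]=\{(j,i,z_i):i\in[L]\}\quad(z\in Z),\qquad\Pi\,V_j[z]=V_{j+1}[\pi(z)].$$
The *cue* of $V_j[z]$ is $+1$ on the blocks of $V_j[z]$, on $E_{j-1}$ and on $\star$. It is $-1$ elsewhere.

**Theorem 1.** *There are constants $c,\delta,d_0>0$ such that, for all large $k$ and all $d\ge d_0$, these patterns form a repertoire of $\mathcal H(k,d)$ of radius $\rho=\alpha L/100$ with the following properties.*

1. **(Number of sequences)** *There are at least $\exp(cn/d)$ stored sequences.*
2. **(Periods)** *Every stored sequence has period at least $\exp(cn/d)$.*
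3. **(Robustness)** *Every $\delta$-fair execution that starts within Hamming distance $\delta n$ of a cue recalls the corresponding sequence forever. Each transition takes at most nine rounds.*

For constant $d$, both quantities are $\exp(\Omega(n))$. This is optimal up to the constant, since there are only $2^n$ states.

*Proof sketch.* Items 1 and 2 follow from Lemma 2. For item 3, a control unit cannot rise until the preceding operation is almost complete. The terms $f_{j+1}$ in $\varphi_j$ and $e_{j+1}$ in $\psi_j$ check that the signal which could undo that operation has been withdrawn. Once a control unit is active enough to affect the data, its self-excitation prevents it from falling back, which rules out deadlock. Each transition leaves an $O(\theta)$ fraction of the sites wrong or unfinished, and $\Phi$ corrects them in the next transition. The full proof is in Appendices C and D.1. ∎

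**Remark 1 (Attractors).** Without faults, every finite sequence of single-neuron updates extends to a fair execution. So every state reachable from a cue satisfies condition 2 of Definition 3 for that cue's sequence. By separation, no state satisfies it for two different sequences. The asynchronous transition graph therefore has at least $\exp(cn/d)$ distinct terminal strongly connected components, each passing near every pattern of its sequence.

**Remark 2 (Inhibition is necessary).** No network with nonnegative weights satisfies Theorem 1, and this includes the block cycles of Kumar et al. The reason is a standard monotonicity argument. Update neurons that would switch to $+1$ until none is left, and then neurons that would switch to $-1$. This reaches a fixed point within $2n$ updates.

## 6 Random Updates, Extreme Noise and Optimality

Under random updates, the same network tolerates noise close to one half. The parameter $\eta$ below may depend on $k$ in any way.

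**Theorem 2.** *There are constants $K,c,\delta>0$ such that the following holds for all large $k$ and all $\eta\in(0,\frac12]$. Let $d=\lceil K/\eta^2\rceil$, and let $n$ be the number of neurons of $\mathcal H(k,d)$.*

1. **(Number of sequences)** *There are at least $\exp(c\eta^2n)$ stored sequences.*
2. **(Periods)** *Every stored sequence has period at least $\exp(c\eta^2n)$.*
3. **(Robustness)** *Let $0\le p'\le p\le\frac12-\eta$. With probability at least $1-\exp(-c\eta^2n)$, a $(p,p',\delta\eta n)$-noisy execution from any given cue recalls its sequence for at least $\exp(c\eta^2n)$ full periods. Each transition takes $O(n)$ single-neuron updates.*

The case $p'=0$ with no adversary is the asynchronous version of the noise model of Kumar et al. Their noise level corresponds to $\eta=\Theta(k^{-1/2})$.

*Proof sketch.* The network has no biases, so attenuating all block averages by a common factor changes no sign. We split each block average into a drift and a fluctuation, and divide the drift by the current attenuation. The result obeys the rules used to prove Theorem 1. A martingale bound shows that few blocks fluctuate in any round, and we treat those blocks as faulty. See Appendix D.2. ∎

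**Theorem 3 (Optimality).** *Take any network of $n$ neurons with a list of $Q$ cues, and let $p=\frac12-\eta$.*

1. *If a uniformly chosen cue can be identified from a $(p,p',0)$-noisy execution with probability at least $\frac12$, then $Q\le2^{8\eta^2n+2}$.*
2. *An adversary with $2\eta n$ neurons can limit the probability of identification to $1/Q+e^{-\eta n/3}$.*

This is the usual channel-coding converse, proved in Appendix D.3. Recall identifies the starting pattern, so $N$ sequences of period at least $P$ require $NP\le2^{8\eta^2n+2}$. Theorem 2 attains this order of exponent for $N$ and $P$ simultaneously. If only the sequence must be recovered, and the position may be lost, the bound still applies to $N$.

## 7 Conclusion

Robust sequence memory in Hopfield networks does not require synchronous updates. With random single-neuron updates and flip probability $\frac12-\eta$, both the number and the period of the sequences can be $\exp(\Theta(\eta^2n))$. With a small constant fault rate, exponential capacity holds under every fair schedule.

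**Limitations.** Recall is approximate in the sense of Definition 3, whereas the synchronous cycles of Kumar et al. are recovered exactly after a single perturbation. Our network is also more engineered than theirs, and its control blocks are densely connected. The constants are far from practical, and we report no experiments. The sequences are fixed by the construction and are not learned. Noise close to one half is handled only for random schedules, and we do not know whether that is possible for adversarial ones.

## Appendix A: Expander Codes with a Shift

We use two standard facts.

- For every perfect square $m$, there is an 8-regular multigraph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Margulis and Gabber–Galil; see Hoory et al., 2006, Section 8).
- For large $\Delta$, there is a binary linear code of length $\Delta$, codimension at most $\Delta/4$ and distance greater than $\Delta/50$ (Gilbert–Varshamov). We call it the inner code.

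*Proof of Lemma 1.*

**Step 1: The graph.** We take a zig-zag product (Reingold et al., 2002) with a random Cayley graph of $\mathbb Z_\ell$ (Alon and Roichman, 1994). Choose $\lambda>0$ with $100(600\lambda)^2\le\varepsilon_0$, and let $m$ be the least square with $m\ge16k/\lambda^2$.

There are $s_1,\dots,s_m\in\mathbb Z_\ell$ with $|\frac1m\sum_v\chi(s_v)|\le\lambda$ for every nontrivial character $\chi$. Indeed, by Hoeffding's inequality a random choice fails with probability at most $4\ell e^{-m\lambda^2/8}<1$.

Let $U_m$ be the $m\times m$ averaging matrix. A fixed power of the expander above has normalized adjacency matrix $A$ with $\|A-U_m\|\le\lambda$. Let $P$ be the permutation matrix of $(v,z)\mapsto(v,z+s_v)$ on $[m]\times\mathbb Z_\ell$, and put
$$H=(A\otimes I)P(A\otimes I).$$
Replacing both copies of $A$ by $U_m$ changes $H$ by at most $2\lambda$ in norm. The result is the tensor product of $U_m$ with the average of the shifts $s_v$. Hence $\|H-U_{m\ell}\|\le3\lambda$.

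The matrix $H$ describes a $\Delta$-regular bipartite multigraph on two copies of $[m]\times\mathbb Z_\ell$, where $\Delta$ is a constant that we may take large. It has $M=m\Delta\ell$ edges. Translation in $\mathbb Z_\ell$ acts by automorphisms and freely on vertices, so we can order the edges at each vertex in a translation-invariant way. Let $C$ consist of the edge labellings that lie in the inner code at every vertex.

**Step 2: The shift.** Let $\tau$ be translation by one, and let $y=1+\tau$. Since $\ell$ is a power of two,
$$R=\mathbb F_2[\tau]/(\tau^\ell-1)=\mathbb F_2[y]/(y^\ell).$$
The code $C$ is the kernel of a matrix over $R$ with $m\Delta$ columns and at most $m\Delta/2$ rows. Lift this matrix to $\mathbb F_2[y]$ and take its Smith normal form. This gives a basis of $R^{m\Delta}$ with at least $m\Delta/2\ge k$ elements in $C$. Choose $k$ of them, $g_1,\dots,g_k$, and set $G(u)=\sum_iu_ig_i$. As the $g_i$ belong to a basis, $y^{\ell-1}G$ is injective.

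**Step 3: Decoding.** The map $\mathrm{Dec}$ replaces the labels at every left vertex by a nearest inner codeword, and then does the same at every right vertex.

Let $S_1$ be the set of left vertices with at least $\Delta/100$ edges in $S$. Then $|S_1|\le100|S|/\Delta\le m\ell/200$. Let $S_2$ be the set of right vertices with at least $\Delta/100$ edges to $S_1$. The vector $(H-U_{m\ell})\mathbf 1_{S_1}$ is at least $1/200$ on $S_2$, so $|S_2|\le(600\lambda)^2|S_1|$.

After the first pass, all errors lie on edges at $S_1$. After the second, they lie in the set $T$ of edges at $S_2$, and $|T|\le\varepsilon_0|S|$.

Finally, the case $S=\emptyset$ shows that $\mathrm{Dec}$ fixes codewords. Suppose a nonzero codeword had support $S$ with $|S|\le\alpha_0M$. It agrees with the zero word outside $S$, so it would vanish outside the smaller set $T$, a contradiction. ∎

## Appendix B: The Self-Correcting Counter

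*Proof of Lemma 2.* Apply Lemma 1 with $\varepsilon_0=\varepsilon/4$.

**Step 1: A register machine.** A *short* register holds an element of $\mathbb F_{2^k}\cong\mathbb F_2^k$. A *long* register holds a word of $C$. In one step the machine observes which registers are zero. Depending only on this, it replaces

- each short register by an $\mathbb F_2$-affine function of the short registers, and
- each long register by $0$, $Y$, $Y+Y'$, $yY$ or $G(u)$, where $Y,Y'$ are long registers and $u$ is a short one.

Keep a program counter in short registers with values $0$ and $1$. The machine can then run any fixed program made of these assignments and of equality tests. The program below uses $r$ registers, where $r$ is an absolute constant.

**Step 2: The program.** One long register holds the memory
$$W=\sum_{i=0}^{\ell-2}y^iG(u_i).$$
It determines its cells $u_i$, because $y^\ell=0$ and $y^{\ell-1}G$ is injective. Let $\omega$ generate $\mathbb F_{2^k}^\times$, and represent the address $i$ by $\omega^i$. Multiplication by $\omega$ is linear, so a loop can apply $y$ exactly $i$ times, or exactly $\ell-1-i$ times. In particular, the program can add $u$ to cell $i$ by adding $y^iG(u)$ to $W$.

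To read cell $i$, copy $W$ to $Y$ and do the following for $j=0,\dots,i$. At this point the cells of $Y$ below $j$ are zero, so
$$y^{\ell-1-j}Y=y^{\ell-1}G(u_j).$$
Find $u_j$ by trying $0,1,\omega,\omega^2,\dots$ in this equation. Then clear cell $j$ of $Y$ by adding $y^jG(u_j)$.

The main loop treats the first $\ell/2$ cells as an odometer with nonzero digits. It multiplies $u_0$ by $\omega$, and carries to the next digit whenever the result is $1$. A carry out of the last digit is discarded. It then clears all scratch registers and restarts. The other $\ell/2-1$ cells never change.

Let $Z$ be the set of configurations reached from the start of the main loop, with nonzero digits and cleared scratch registers. The odometer runs cyclically through all its settings, so the step map $\pi$ permutes $Z$. It has $\ell^{\ell/2-1}$ cycles, each of length at least $(\ell-1)^{\ell/2}$. Both numbers are $2^{\Omega(k\ell)}$.

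**Step 3: Encoding.** Write a long register as it is. Write a short register $u$ as $M/\ell$ copies of the Hadamard word $(\langle w,u\rangle)_{w\in\mathbb F_2^k}$. Thus $L=rM$, and distinct configurations differ in more than $\alpha_0M$ positions. Put $\alpha=\alpha_0/(8r)$. Items 1 and 2 follow.

**Step 4: The local map.** We first handle all $S$ with $|S|\le2\alpha L=\alpha_0M/4$, ignoring how often an input is read. Independently for each output bit, sample $D_0$ uniform positions in every register, and wire these choices into $\Phi$.

The output bit declares a register nonzero if more than an $\alpha_0/2$ fraction of its samples are $1$. These declarations select an assignment. If the assignment is $0$, $Y$, $Y+Y'$ or $yY$, the bit is computed from $\mathrm{Dec}$ applied to the source registers.

Otherwise the required bit is a constant plus at most one linear form $\langle a,u\rangle$ per short register. We estimate each form by self-correction (Blum et al., 1993). For each sampled position $w$, add the bits at $w$ and $w+a$ in the same copy, and take the majority of the results. The map so defined is $D_1$-local for a constant $D_1$.

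Fix $(z,S)$. Call an output *unlucky* if one of its declarations or estimates is wrong for some $x$ that equals $z$ outside $S$. We have the following bounds.

- A sample lies in $S$ with probability at most $\alpha_0/4$.
- In a nonzero register, a sample lies in the support and outside $S$ with probability at least $3\alpha_0/4$.
- A pair $w,w+a$ meets $S$ with probability at most $1/4$.

By Hoeffding's inequality, each output is unlucky with probability at most $\beta=2re^{-D_0\alpha_0^2/8}$, and these events are independent. There are at most $4^L$ pairs $(z,S)$. So the probability that some pair has $\varepsilon L/2$ or more unlucky outputs is at most $8^L\beta^{\varepsilon L/2}$. This is below $1$ for a large constant $D_0$, and we fix samples for which no pair does.

Errors of $\mathrm{Dec}$ affect at most $2\varepsilon_0M$ outputs per register, in a set determined by $(z,S)$. Together with the unlucky outputs, these form $T(z,S)$.

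Finally, at most $\alpha L$ inputs are read by more than $D_1/\alpha$ outputs. Replace those inputs by the constant $0$. This amounts to enlarging $S$ by at most $\alpha L$, so item 3 holds with $D=\lceil D_1/\alpha\rceil$. ∎

## Appendix C: Analysis of the Handshake

A unit is *pushed up* when its drive is at least $\theta$, and *pushed down* when its drive is at most $-\theta$. The units of site $i$ are its value and certificate units in all three stages. The interval $[s,t)$ consists of the steps $s,\dots,t-1$.

**Definition 6 (Regular path).** Consider a sequence of activity vectors $b(t)$ whose steps are divided into rounds, each with at most $\kappa L$ *bad* sites. It is *regular* if the following holds on every interval $[s,t)$, for every control unit $u$ and every unit $u$ whose site is bad in no round meeting the interval.

- If $u$ is pushed up throughout $[s,t)$, then $b_u(t)\ge b_u(s)-\kappa$. If the interval also contains a whole round, then $b_u(t)\ge1-\kappa$.
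- If $u$ is pushed down throughout $[s,t)$, then $b_u(t)\le b_u(s)+\kappa$. If the interval also contains a whole round, then $b_u(t)\le\kappa$.

For a set $U$ of value units, define
$$\operatorname{load}(U)=\frac1L\sum_{u\in U}\min\{1,b_u+\iota_u\},\qquad\operatorname{gap}(U)=\frac1L\sum_{u\in U}(1-b_u).$$
A subscript gives the time of evaluation. If the subscript is an interval, each summand is replaced by its maximum over that interval. Write $V_j[\bar z]=V_j\setminus V_j[z]$.

An activity vector is *ready for $(1,z)$* if
$$\begin{gathered}
e_0\ge\tfrac18,\qquad e_1\le10\theta,\qquad f_2\le2500\theta,\qquad a_0\le10\theta,\\
\operatorname{load}(V_0)\le40\theta,\qquad\operatorname{load}(V_2)\le200\theta,\\
\operatorname{load}(V_1[\bar z])\le1000\theta,\qquad\operatorname{gap}(V_1[z])\le10^4\theta.
\end{gathered}$$
Readiness for $(j,z)$ is defined by shifting the stage indices.

**Lemma 3.** *Let a regular path be ready for $(j,z)$ at time $t$, and let $z'=\pi(z)$. Then it is ready for $(j+1,z')$ at some time $t'>t$ such that $[t,t')$ meets at most nine rounds. At every time in $[t,t']$:*

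- *the value units outside $V_j[z]\cup V_{j+1}[z']$ have total activity at most $5000\theta L$;*
- *one of these two patterns has gap at most $40001\theta$.*

*Proof.* By symmetry, take $j=1$. Number the rounds so that step $t$ is in round $0$, and let $t^*$ be the time at which round $8$ ends. Call a site and its units *good* if the site is bad in none of these rounds. At most $9\kappa L$ sites are not good. A site has at most $3^D+2$ units per stage, and $10\kappa(3^D+2)=\theta/4$.

We use three observations. The first two concern subintervals $[s,s']$ of $[t,t^*]$.

**(L)** *If all certificate units of $U\subseteq V_j$ are pushed down on $[s,s')$, then*
$$\operatorname{load}_{[s,s']}(U)\le4\operatorname{load}_s(U)+\theta/4.$$
*If $U=V_j$, then also $a_j$ stays below $a_j(s)+\theta/4$.*

To see this, take a good $u\in U$ with $b_u+\iota_u\le\frac14$ at time $s$. Each of its certificates gains at most $\kappa$. By induction on time, $u$ stays pushed down and also gains at most $\kappa$. A unit that starts above $\frac14$ contributes at most $1$, which is at most four times its initial contribution. The gains and the sites that are not good contribute at most $\theta/4$, both to the load and to $a_j$.

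**(H)** *If $f_{j+1}\le\frac18$ on $[s,s')$, then every good $u\in V_j$ with $b_u(s)\ge\frac34$ is pushed up on $[s,s')$. Hence, for $U\subseteq V_j$,*
$$\operatorname{gap}_{[s,s']}(U)\le4\operatorname{gap}_s(U)+\theta/4.$$

Indeed, by induction the drive of such a unit is at least $\frac34-\kappa-\frac18-\frac12\ge\theta$. The sum is bounded as in (L).

**(C)** *Let $\zeta\in Z$, $|S|\le\alpha L$ and $i\notin T(\zeta,S)$. Some certificate for $(i,\pi(\zeta)_i)$ uses only literals outside $S$ that agree with $\zeta$. Every certificate for the opposite value has a literal outside $S$ that disagrees with $\zeta$.*

For the first claim, restrict $\zeta$ to the inputs of $\Phi_i$ outside $S$. A certificate violating the second claim would extend to a word $x$ equal to $\zeta$ outside $S$ with $\Phi(x)_i\ne\pi(\zeta)_i$, contrary to Lemma 2.

Let $t'$ be the first time from $t$ on with $e_1\ge\frac18$, capped at $t^*$. Let $s$ be the first time from $t$ on with $f_2\ge\frac18$, capped at $t'$. Put $I=[t,t']$.

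**Step 1: Wrong units stay quiet.** On $[t,t')$ we have $e_1<\frac18$, so all of $A_0$ is pushed down. By (L),
$$\operatorname{load}_I(V_0)\le161\theta,\qquad a_0\le11\theta\text{ on }I.\tag{1}$$
In particular, $F_0$ is pushed down on $I$.

Let $S_0$ be the set of sites where a unit of $V_0$ exceeds $\frac14$ during $I$. Then $|S_0|\le644\theta L\le\alpha L$. Apply (C) to $(\pi^{-1}(z),S_0)$. Outside $\varepsilon L$ sites, every certificate of $V_1[\bar z]$ has a literal of activity at most $\frac14$ throughout $I$, so it is pushed down. By (L),
$$\operatorname{load}_I(V_1[\bar z])\le4000\theta+\theta/4+\varepsilon\le4001\theta.\tag{2}$$

Let $S_1$ be the set of sites where the unit of $V_1[\bar z]$ exceeds $\frac14$ during $I$. Then $|S_1|\le16004\theta L\le\alpha L$. The same argument for $(z,S_1)$ gives
$$\operatorname{load}_I(V_2[\bar z'])\le801\theta.\tag{3}$$

**Step 2: Stage 2 fills.** On $[t,s)$ we have $f_2<\frac18$. By (H),
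$$\operatorname{gap}_{[t,s]}(V_1[z])\le40001\theta.\tag{4}$$
So on $[t,s]$ we have $v_1\ge\frac34$, the unit $E_1$ is pushed down, and $e_1\le11\theta$. It follows that either $f_2(s)\ge\frac18$ or $s=t^*$. Together with (1), it also gives $\psi_0\le183\theta$ on $[t,s]$. By induction, $e_0\ge\frac18-\kappa$ and $E_0$ is pushed up there.

Suppose that $s$ is later than the end of round 4. Let $S$ consist of the sites that are not good or whose unit in $V_1[z]$ is below $\frac34$ at time $t$. Then $|S|\le40001\theta L\le\alpha L$. The following statements hold up to time $s$.

- From the end of round 1, we have $e_0\ge1-\kappa$ and $f_0\le\kappa$. By (H), the units of $V_1[z]$ outside $S$ are at least $1-\kappa$.
- From the end of round 2, by (C), each good site $i\notin T(z,S)$ has a certificate unit for $(2,i,z'_i)$ of activity at least $1-\kappa$.
- From the end of round 3, the corresponding value units are at least $1-\kappa$. Hence $\varphi_2\le\varepsilon+11\kappa\le\theta$.

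So $F_2$ is pushed up throughout round 4, and $f_2\ge1-\kappa$ at its end. This is a contradiction. Therefore $s$ occurs by the end of round 4, and $f_2(s)\ge\frac18$.

**Step 3: Stage 2 stays full.** Let $s_0$ be the first time from $t$ on at which $F_2$ is not pushed down. Since $f_2$ rises to $\frac18$, we have $s_0<s$. At time $s_0$ we have $f_2\le2501\theta$, so
$$\varphi_2<3\theta+f_2/2\le1254\theta.$$
By (3), $\operatorname{gap}(V_2[z'])+f_0\le2055\theta$ at that time. Since $F_0$ is pushed down on $I$, we get $f_0\le2056\theta$ on $[s_0,t']$. Then (H) gives
$$\operatorname{gap}_{[s_0,t']}(V_2[z'])\le8221\theta.\tag{5}$$
Thus $v_2\ge\frac34$ and $\varphi_2\le10277\theta$ on $[s,t']$. On this interval $E_2$ is pushed down. By induction, $f_2\ge\frac18-\kappa$ and $F_2$ is pushed up there.

**Step 4: Stage 1 empties.** Suppose that $e_1<\frac18$ on all of $[t,t^*]$, so that $t'=t^*$.

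- From the end of round 5, we have $f_2\ge1-\kappa$ and $e_2\le\kappa$.
- From the end of round 6, the good units of $A_1$ are at most $\kappa$.
- From the end of round 7, the good units of $V_1$ are at most $\kappa$. Hence $\psi_1\le\theta/4+\kappa\le\theta$.

So $E_1$ is pushed up throughout round 8, and $e_1(t^*)\ge1-\kappa$. This is a contradiction. Therefore $e_1(t')\ge\frac18$.

**Step 5: Stage 1 stays empty.** Let $s_1$ be the first time from $t$ on at which $E_1$ is not pushed down. Steps 2 and 4 give $s<s_1<t'$. At time $s_1$ we have $e_1\le11\theta$, so
$$v_1+a_1+e_2=\psi_1<8.5\theta.$$
By Step 3, $e_2\le9\theta$ on $[s_1,t']$, so all of $A_1$ is pushed down there. Since $\operatorname{load}(V_1)\le v_1+a_1$, observation (L) gives $a_1\le9\theta$ and $\operatorname{load}(V_1)\le35\theta$ at time $t'$.

These three bounds, together with $e_1(t')\ge\frac18$, $f_0(t')\le2056\theta$, (1), (3) and (5), are the eight conditions of readiness for $(2,z')$. The last two assertions of the lemma follow from (1)–(3) and from (4)–(5). ∎

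**Corollary 1.** *Let a regular path be ready for $(j,z)$ at time $0$. Suppose that an execution satisfies the following at every time $t$, for all value units $u$ at sites that are not bad in the current round:*
$$b_u(t)\ge\tfrac34\ \Rightarrow\ u\in X(t),\qquad b_u(t)\le\tfrac14\ \Rightarrow\ u\notin X(t).$$
*Then the execution recalls the sequence starting at $V_j[z]$ with radius $\alpha L/100$, using at most nine rounds per transition.*

*Proof.* Iterate Lemma 3, and let $t_q$ be the successive times of readiness. Each error count in Definition 3 corresponds to a total deviation in activity of at most $40001\theta L$. A misread unit at a site that is not bad deviates by at least $\frac14$. So each count is at most $160004\theta L+2\kappa L\le\alpha L/100$. ∎

Each application of Lemma 3 uses only nine rounds. If the hypotheses hold for finitely many rounds, recall therefore continues until fewer than nine remain.

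## Appendix D: Proof of Main Results

Write $\bar x_v$ for the mean state of block $v$. Since self-connections are omitted, the field of a neuron in block $u$ is
$$\sum_vJ_{uv}\bar x_v\quad\text{up to an error of at most }J/d.\tag{6}$$

### D.1 Proof of Theorem 1

**Step 1: The repertoire (proof of 1 and 2).** The patterns $\xi$ and $\Pi\xi$ lie in different stages. So any other pattern $\xi'$ shares its stage with at most one of them. The minimum distance of $Z$ then gives $|\xi'\setminus(\xi\cup\Pi\xi)|\ge\alpha L=100\rho$.

A cycle of $\pi$ of length $P$ yields at least one cycle of $\Pi$, and each such cycle has length $\operatorname{lcm}(3,P)$. As $L=\Theta(n/d)$, Lemma 2 gives items 1 and 2.

**Step 2: Fields and drives.** Take $d_0=4J/\theta$. Choose the constant $\delta$ so that $\delta n\le\kappa^2Ld/(16J)$. Let $b_u(t)$ be the fraction of neurons of block $u$ in state $+1$.

Treat the initially flipped neurons as the faulty set of a round preceding the execution. We claim that a neuron of $\star$ can be $-1$ only if it is faulty in the current or the previous round. While this holds, $\bar x_\star\ge1-\theta/(4J)$, so every prescribed value in $\star$ is $+1$. The claim follows by induction on time.

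By (6), every field in block $u$ is now within $\theta/2$ of $h_u$. All neurons of a pushed unit therefore have the corresponding prescribed value.

**Step 3: Regularity (proof of 3).** Call a site bad in a round if one of its blocks has more than $\kappa d/2$ faulty neurons. There are at most $2\delta n/(\kappa d)\le\kappa L$ bad sites. In a large block, the faulty fraction is always at most $\kappa/2$.

Let $u$ be as in Definition 6 and pushed up on $[s,t)$. If the interval contains no whole round, it meets at most two rounds. Only neurons that are faulty in those rounds can switch to $-1$, so $b_u(t)\ge b_u(s)-\kappa$.

Otherwise, consider the last whole round in the interval. A neuron of $u$ that is $-1$ at time $t$ was faulty in that round or in the partial round after it. So $b_u(t)\ge1-\kappa$. The downward case is symmetric.

The path is therefore regular. It is ready at time $0$, because it differs from the cue in at most $\theta Ld$ neurons. Corollary 1 completes the proof. ∎

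### D.2 Proof of Theorem 2

Since $L=\Theta(n/d)=\Theta(\eta^2n)$, items 1 and 2 follow from Theorem 1. We prove item 3.

**Step 1: Drift and fluctuation.** Let $\sigma_i(t)$ be the prescribed value of neuron $i$, computed from the actual state. Let $x_i'(t)$ be a shadow value that starts at the noisy cue and follows the noisy update rule, even if $i$ is controlled. Then $x_i'=x_i$ for every uncontrolled neuron.

Put $\lambda=1-1/n$ and define
$$\begin{aligned}
\mu_i(0)&=(1-2p)\,\mathrm{cue}_i,&\mu_i(t+1)&=\lambda\mu_i(t)+(1-2p')\sigma_i(t)/n,\\
g(0)&=1-2p,&g(t+1)&=\lambda g(t)+(1-2p')/n.
\end{aligned}$$
Then $|\mu_i|\le g$. Since $p'\le p$, the sequence $g$ is nondecreasing and at least $2\eta$. With $\bar\mu_u$ denoting the block average, define the activities by
$$b_u(t)=\tfrac12\bigl(1+\bar\mu_u(t)/g(t)\bigr).$$
The vector $b(0)$ is exactly that of the noiseless cue, so it is ready.

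A round consists of $R=\lceil n\ln(1/\kappa)\rceil$ steps, so $\kappa/2\le\lambda^R\le\kappa$ for large $n$. Let $\nu=\theta/(8J)$. For a set $A$ of neurons, put
$$Y_A(t)=\sum_{i\in A}\bigl(x_i'(t)-\mu_i(t)\bigr).$$
Say that $A$ *fluctuates* in a round if $|Y_A(t)|>\nu\eta|A|$ for some step $t$ of that round.

**Step 2: Fluctuations are rare.** We claim that $s$ given disjoint sets, each of size $m$, all fluctuate in a given round with probability at most
$$\bigl(2e^{-\gamma\eta^2m}\bigr)^s,\qquad\gamma=(\kappa\nu)^2/52.\tag{7}$$

We use the inequality of Freedman (1975). A martingale that starts at $0$, has increments bounded by $4$ and has total conditional variance at most $\Sigma$ reaches the level $a$ with probability at most $\exp(-a^2/(2\Sigma+8a/3))$.

Let $T$ be the last step of the round. The conditional mean of $Y_A(t+1)$ is $\lambda Y_A(t)$. Hence $\lambda^{T-t}Y_A(t)$ is a martingale for $0\le t\le T$. If $A$ fluctuates, this martingale reaches the absolute value $\beta=\kappa\nu\eta m/2$.

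Stop each of the $s$ martingales when it first does so, multiply each by a fixed sign, and add them. At time $0$, the sum consists of $sm$ independent centred terms, each bounded by $2$ and of variance at most $1$. We reveal these one at a time.

At step $t$ only one shadow value can change. So the increment is $\lambda^{T-t-1}$ times the centred version of a variable in $\{0,\pm2\}$ that is nonzero with probability at most $sm/n$. All increments are bounded by $4$, and the total conditional variance is at most
$$sm+\frac{4sm}{n}\sum_{j\ge0}\lambda^{2j}\le5sm.$$
If all $s$ sets fluctuate, then one of the $2^s$ signed sums is at least $s\beta$. Since $\beta\le m$, Freedman's inequality bounds each of these events by $\exp(-s\beta^2/(13m))$. This proves (7).

**Step 3: Few bad sites.** Call a set $A$ *accurate* in a round if it does not fluctuate and has at most $\nu\eta|A|$ controlled neurons. Its actual mean state is then within $3\nu\eta$ of its mean value of $\mu$.

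There are thirteen *large sets*: the seven large blocks, and the neurons of each $V_j$ and of each $A_j$. Each has at least $Ld$ neurons. Put $\kappa'=\kappa/(2(D+1))$. For a small constant $\delta$, the $\delta\eta n$ controlled neurons exceed the allowance in no large set, and in at most $\delta n/(\nu d)\le\kappa'L$ small blocks.

There are $O(L)$ small blocks, and $\eta^2d\ge K$. By (7), the probability that a large set or at least $\kappa'L$ small blocks fluctuate in a given round is at most
$$26e^{-\gamma KL}+2^{O(L)}\bigl(2e^{-\gamma K}\bigr)^{\kappa'L}\le e^{-4L}$$
for a large constant $K$. With probability at least $1-e^{-L}$, this happens in none of the first $\lfloor e^{3L}\rfloor$ rounds. We work on that event.

Declare a site bad if it has an inaccurate block, or if one of the sites it reads does. An inaccurate block makes at most $D+1$ sites bad. Each round therefore has at most $\kappa L$ bad sites.

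**Step 4: Regularity.** For large $K$ we have $1/d\le\nu\eta$. While $\bar\mu_\star=g$, the fields in $\star$ are at least $g-4\nu\eta>0$. So $\bar\mu_\star=g$ throughout, by induction.

The field of a control unit depends on the state through the means of large sets. A unit at a site that is not bad reads only accurate blocks. In both cases, (6) shows that every field in block $u$ is within $4J\nu\eta=\theta\eta/2$ of $g(t)\,h_u(b(t))$. Since $g\ge2\eta$, all neurons of a pushed unit have the corresponding prescribed value.

If such a unit is pushed up on $[s,t)$, the recursions give
$$g(t)-\bar\mu_u(t)=\lambda^{t-s}\bigl(g(s)-\bar\mu_u(s)\bigr).$$
As $g$ is nondecreasing, $1-b_u(t)\le\lambda^{t-s}(1-b_u(s))$. The downward case is symmetric. Since $\lambda^R\le\kappa$, the path is regular.

**Step 5: Recall.** An accurate block with $b_u\ge\frac34$ has actual mean at least $g/2-3\nu\eta>0$. Likewise, its mean is negative if $b_u\le\frac14$. So Corollary 1 applies.

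Each transition takes at most nine rounds, which is $O(n)$ updates. Every period is at most $3\cdot2^L$. For large $L$, the first $\lfloor e^{3L}\rfloor$ rounds therefore contain at least $e^L$ full periods. As $L=\Theta(\eta^2n)$, item 3 follows. ∎

### D.3 Proof of Theorem 3

For item 1, the execution depends on the cue only through its noisy version. The binary entropy satisfies $H(p)\ge4p(1-p)$. So the execution carries at most $n(1-H(p))\le4\eta^2n$ bits of information about the cue. Fano's inequality gives $\frac12\log_2Q\le4\eta^2n+1$.

For item 2, the adversary marks each unflipped neuron independently with probability $\eta/(\frac12+\eta)$. The number of marked neurons is binomial with mean $\eta n$. By the Chernoff bound, it exceeds $2\eta n$ with probability at most $e^{-\eta n/3}$.

If it does not, the adversary flips the marked neurons at time $0$ and afterwards lets them follow the ordinary noisy rule. Flipping all marked neurons gives a uniformly distributed state, whatever the cue. The execution can thus be coupled, with failure probability at most $e^{-\eta n/3}$, to one that is independent of the cue. From the latter, the cue is identified with probability at most $1/Q$. ∎
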